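# The Resolution of $n$ Sources in the Calderón Problem on a Ball: Nearly Sharp Limits for Source-Encoded Randomized Misfits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of sources needed to recover a smooth coefficient from boundary data is determined up to logarithmic factors. The setting is the Calderón problem for $-\Delta+q$ on the unit ball of $\mathbb R^d$, $d\ge3$. The potentials are real, supported in a smaller ball, and bounded by one in $C^s$ for an integer $s>d/2$. For every choice of $n$ sources made in advance, random or optimized, two potentials are constructed whose complete boundary responses to these sources agree exactly. Their $L^2$ distance is at least $c\,n^{-s/(d-1)}(\log n)^{-2s}$. Gaussian sources achieve the error $Cn^{-s/(d-1)}$ with high probability. In contrast, the problem linearized at $q=0$ has error $O(n^{-s})$ for suitable sources. The nonlinearity therefore changes the exponent. In the worst case, source encoding gains at most a logarithmic factor over the lowest spherical harmonics. The proof shows that a weak oscillating background allows exponentially small data residuals to be cancelled exactly.

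*Keywords:* randomized misfit, simultaneous sources, Calderón problem, sample complexity, non-uniqueness.

## 1. Introduction

In an inverse problem with many experiments, every source requires its own PDE solve. Source encoding replaces the experiments by $n$ random superpositions and minimizes the resulting randomized misfit [2, 3]. The cost of one evaluation is then proportional to $n$. The basic question is how accurate the minimizer can be for a given $n$.

Le, Myers, Bui-Thanh and Nguyen [1] studied randomized misfits through random projection theory. They give an error bound for the minimizer when the forward map is linear, and they expect a counterpart for nonlinear maps. They also point to the unexplained success of source encoding with very few sources. This paper determines the worst-case nonlinear error for the standard many-source model, the Calderón problem.

A count of unknowns suggests an answer. A coefficient resolved to frequency $K$ has about $K^d$ unknowns. One source returns a function on the boundary, which holds about $K^{d-1}$ numbers at that resolution. So $n\approx K$ sources should suffice in every dimension, and the error for $C^s$ coefficients should be $n^{-s}$.

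This rate is attained in the linearized problem. We show that it is unattainable in the nonlinear problem when $d\ge3$. Let $e_n$ be the smallest worst-case $L^2$ ambiguity left by $n$ sources fixed in advance, with exact data on the whole boundary of a ball. For integer $s>d/2$ and $n\ge2$,

$$
c\,n^{-s/(d-1)}(\log n)^{-2s}\le e_n\le C\,n^{-s/(d-1)}. \tag{1}
$$

In three dimensions, resolving frequency $K$ thus takes about $K^2$ sources rather than $K$.

### 1.1 Current state of the art and contributions

With all sources available, the potential is unique [5] and depends logarithmically on the data [6, 7]. Logarithmic dependence cannot be avoided [8]. Sketching has been analysed for linear least-squares problems with the tensor structure of PDE inversion [4].

When the unknown lies in a finite-dimensional family, finitely many measurements suffice [9, 10]. Recent work has reduced their number [11, 14]. One random source even identifies every member of a finite-dimensional $C^1$ model class [12], and every piecewise polynomial conductivity [13]. These results leave open what happens on a smoothness class, which is infinite-dimensional.

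In the opposite direction, Chesnel, Hyvönen and Staboulis [15] construct perturbations that are invisible to finitely many point electrodes. There the data are finitely many numbers. Here each source returns a whole function, so infinitely many equations must hold exactly. We know of no earlier lower bound for $e_n$.

The main contribution is the lower bound in (1), which is Theorem 1. It holds for all $d\ge2$ and all sources. Its proof has two parts.

- A weak layer of scatterers makes any $n$ sources behave, in the interior, like harmonics of degree at most about $n^{1/(d-1)}\log n$.
- For such sources, a weak oscillating background makes the linearized data map approximately surjective, apart from the constraint of reciprocity. An iteration then turns a nearly invisible perturbation into an exactly invisible one.

Several ingredients are borrowed. The nearly invisible perturbation follows the oscillating examples in [8, 18]. Correcting errors at increasing frequencies is Nash's idea [16]. That generic underdetermined operators have right inverses is a principle of Gromov [17]. The determinant maximization in Lemma 1 is the volume argument of rank-revealing factorizations [19]. The upper bound in (1) combines known techniques from [7, 20, 21] and is proved for completeness.

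Section 2 defines the problem. Sections 3.1–3.3 prove the lower bound. Section 3.4 treats Gaussian sources and the linearized problem, and Section 3.5 discusses cost.

## 2. The randomized misfit for the Calderón problem

Let $B_r$ be the ball of radius $r$ about the origin in $\mathbb R^d$, $d\ge2$. Put $\Omega=B_1$ and $|u|_r=\sup_{B_r}|u|$. For an integer $s\ge1$, let

$$
\mathcal Q^s=\{q\in C^s(\mathbb R^d;\mathbb R):\ \operatorname{supp}q\subset\overline B_{7/8},\ \|q\|_{C^s}\le1\}.
$$

A *source* is a real function $f\in H^{1/2}(\partial\Omega)$. Its state $u_q^f$ solves $\Delta u=qu$ in $\Omega$ with $u=f$ on $\partial\Omega$. Its response is $\Lambda_qf=\partial_\nu u_q^f$.

If the true potential is $q^\dagger$, the misfit for the sources $f_1,\dots,f_n$ is

$$
J_n(q)=\frac1{2n}\sum_{j=1}^n\|(\Lambda_q-\Lambda_{q^\dagger})f_j\|_{L^2(\partial\Omega)}^2 .
$$

For independent Gaussian $f_j$, this is the source-encoded randomized misfit. The quantity in (1) is

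$$
e_n=\inf_{f_1,\dots,f_n}\ \sup\{\|q_1-q_2\|_{L^2}:\ q_1,q_2\in\mathcal Q^s,\ \Lambda_{q_1}f_j=\Lambda_{q_2}f_j\text{ for all }j\}.
$$

Constants $c,C>0$ depend only on $d$ and $s$ unless stated otherwise.

Let $G_q$ be the Dirichlet inverse of $-\Delta+q$. The norm of $G_0$ on $L^\infty(\Omega)$ is $1/(2d)$, so that of $G_q$ is at most $1/3$ when $\|q\|_\infty\le1$. The operators $\Lambda_q$ are symmetric, and

$$
\langle(\Lambda_{q'}-\Lambda_q)f,g\rangle=\int(q'-q)\,u_{q'}^f\,u_q^g,
\qquad
u_{q'}^f=u_q^f-G_q\big((q'-q)u_{q'}^f\big). \tag{2}
$$

We use three standard facts, for potentials bounded by one.

- **(P1)** If $\|q'-q\|_\infty\le1$ and $q'-q$ is supported in $\overline B_r$, then $|u_{q'}^f|_R$ and $|u_q^f|_R$ differ by a factor of at most $3/2$ for every $R\in[r,1)$. This follows from (2).
- **(P2)** Every solution satisfies $|u|_r\le\frac43\sup_{\partial B_r}|u|$.
- **(P3)** A harmonic function satisfies $|\partial^\alpha h(x)|\le(d|\alpha|/R)^{|\alpha|}\sup_{B(x,R)}|h|$ [22, Theorem 2.10].

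The unit sphere carries its normalized measure. The span of the spherical harmonics of degree at most $L$ is $\mathcal H_L$, and $\Pi_L$ is the orthogonal projection onto it.

**Definition 1.** A *screen* is a real potential $p$ supported in $\{3/4\le|x|\le7/8\}$ with $\|p\|_{C^s}\le1/4$. A finite-dimensional space $V$ of sources has *growth at most $E$ behind $p$* if

$$
|u_p^f|_{5/8}\le e^E\,|u_p^f|_{1/8}\qquad\text{for all }f\in V .
$$

For example, $\mathcal H_L$ has growth $O(L)$ behind $p=0$. A general space of dimension $n$ can have arbitrarily large growth.

## 3. An analysis of the randomized misfit

### 3.1 Reduction to sources of slow growth

**Lemma 1.** *Let $V$ be a space of sources of dimension $n\ge n_0(d,s)$. There is a screen behind which $V$ has growth at most $Cn^{1/(d-1)}\log n$.*

*Proof.* Take the least $L$ with $\dim\mathcal H_L>n$, so that $L\le Cn^{1/(d-1)}$. Put $H_u(r)=\|u(r\,\cdot)\|_{L^2(\mathbb S^{d-1})}$. On a ball where $u$ is harmonic, $H_u$ is nondecreasing and $\log H_u$ is convex in $\log r$.

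Let $A$ be a constant to be fixed below. Call a triple $(p,r,D)$ *admissible* if:

- $D\ge n^2$ and $0.8\le r\le0.85$;
- $p$ is supported in $\{r+1/D\le|x|\le7/8\}$ and $\|p\|_{C^s}\le D^{-AL}$;
- $H_u(r+1/D)\le2H_u(r)$ for all $u=u_p^f$ with $f\in V$.

Since $V$ is finite-dimensional, $(0,0.85,D)$ is admissible for large $D$.

*Step 1: one layer of scatterers.* We claim that for an admissible triple there is a smooth real $\pi$, supported within $D^{-2}$ of $\partial B_r$, such that

$$
\|\pi\|_{C^s}\le D^{-AL},\qquad |u'|_r\le D^{CL}H_{u'}(1/8)\quad\text{for all }u'=u_{p+\pi}^f,\ f\in V. \tag{3}
$$

Give $V$ the Hilbert norm $H_u(r)$, where $u=u_p^f$, and let $f$ have norm one. Interior estimates give $|u|+|\nabla u|\le D^C$ on $B_{r+1/(2D)}$. Hence $|u(r\omega)|\ge1/2$ on a spherical cap of radius $D^{-C}$.

Write $G_0(x,y)$ for the Green function and put $\Gamma_\omega=\Pi_L[G_0(\cdot/8,r\omega)]$. For a spherical harmonic $Y$ of degree $l\le L$, separation of variables gives

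$$
\langle\Gamma_\omega,Y\rangle=c_lY(\omega),\qquad c_l=\frac{8^{-l}(r^{2-d-l}-r^l)}{(2l+d-2)|\mathbb S^{d-1}|}.
$$

For $l=0$ and $d=2$ the value is $c_0=\log(1/r)/2\pi$. In all cases $C^{-L}\le c_l\le C$.

For a unit vector $Y\in\mathcal H_L$, the function $\omega\mapsto\langle\Gamma_\omega,Y\rangle$ therefore has maximum modulus at least $C^{-L}$ and Lipschitz constant at most $D^C$. Restrict it to a great circle through a maximum point and the centre of the cap. A trigonometric polynomial of degree $L$ is bounded by $(C/\ell)^{2L}$ times its maximum on any arc of length $\ell$ [24]. So our function has modulus at least $D^{-CL}$ somewhere in the concentric cap of half the radius.

It follows that there are a constant $C_1$ and a net $\{\omega_i\}$ of at most $D^{C_1L}$ points such that, for all unit $f$ and $Y$,

$$
\max_i|u(r\omega_i)|\,|\langle\Gamma_{\omega_i},Y\rangle|\ge2D^{-C_1L}. \tag{4}
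$$

For $\mu>0$ and strengths $t_i\in[-\mu,\mu]$, define $S_t:V\to\mathcal H_L$ by

$$
S_tf=\Pi_L[u(\cdot/8)]-\sum_it_i\,u(r\omega_i)\,\Gamma_{\omega_i}.
$$

Put $\widetilde Sf=(S_tf,\ \mu D^{-C_1L}f)\in\mathcal H_L\oplus V$. Choose $t$ to maximize the determinant of $\mathsf G=\widetilde S^{\top}\widetilde S$.

Each $t_i$ can be moved by $\mu$ in at least one direction. This adds $\mu\gamma e^\top$ to $\widetilde S$, where $\gamma=\pm(\Gamma_{\omega_i},0)$ and $e^\top f=u(r\omega_i)$. Write $\gamma=\widetilde Sx+\gamma^\perp$ with $\gamma^\perp$ orthogonal to the range of $\widetilde S$. The move multiplies the determinant by

$$
(1+\mu e^\top x)^2+\mu^2|\gamma^\perp|^2\,e^\top\mathsf G^{-1}e .
$$

This factor is at most one. By Cauchy–Schwarz, $\mu|\gamma^\perp|\,|u(r\omega_i)|\le|\widetilde Sf|$.

Since $\dim\mathcal H_L>n$, there is a unit $Y$ orthogonal to $S_tV$. It satisfies $|\gamma^\perp|\ge|\langle\Gamma_{\omega_i},Y\rangle|$. By (4), $|\widetilde Sf|\ge2\mu D^{-C_1L}$, and hence

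$$
|S_tf|\ge\mu D^{-C_1L}\qquad\text{for all unit }f. \tag{5}
$$

Now let $\pi=\sum_it_i\varphi_\rho(\cdot-r\omega_i)$, where $\varphi_\rho$ is a mollifier of unit mass and radius $\rho=D^{-C_2L}$. Then $\|\pi\|_{C^s}\le\mu D^{C_3L}$, where $C_3$ does not depend on $A$. Take $\mu=D^{-(A+C_3)L}$. By (2) and the identity $G_p=G_0-G_0pG_p$,

$$
\big|\Pi_L[u'(\cdot/8)]-S_tf\big|\le D^C\mu\,\big(D^{C_1L}\rho+D^{(C_3-A)L}\big).
$$

Choose first $C_2$ and then $A$ so large that this is at most half the bound in (5). Since $|u'|_r\le D^C$, the claim (3) follows.

*Step 2: iteration.* If $D\le n^3$, then (3) proves the lemma with the screen $p+\pi$. Otherwise put

$$
p'=p+\pi,\qquad r'=r-1/\log D,\qquad D'=D^{2/3}.
$$

The new states are harmonic in $B_{r-D^{-2}}$. Convexity and (3) give

$$
\log\frac{H_{u'}(r'+1/D')}{H_{u'}(r')}\le\frac{CL\log^2D}{D'}\le\log2,
$$

because $L\le CD^{1/3}$ and $n$ is large. Also $\|p'\|_{C^s}\le2D^{-AL}\le (D')^{-AL}$.

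The numbers $1/\log D$ form a geometric sequence, so the total decrease of $r$ over all steps is at most $1/\log n$. Thus each new triple is admissible, and the process stops after finitely many steps. ∎

### 3.2 Exact fits for sources of slow growth

We start from a pair of potentials that all sources find hard to distinguish.

**Lemma 2.** *For each integer $K\ge1$ there is a smooth real $b$, supported in $B_{1/8}$, with $\|b\|_{C^s}\le1/4$ and $\|b\|_{L^2}\ge cK^{-s}$, such that*

$$
\Big|\int b\,uv\Big|\le Ce^{-cK}|u|_{1/4}\,|v|_{1/4}
$$

*whenever $u,v\in C^1(\overline B_{1/4})$ solve $\Delta u=bu$ and $\Delta v=-bv$.*

*Proof.* Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane. Take $b=cK^{-s}\chi\cos K\vartheta$, where $\chi$ is a fixed nonzero bump that is independent of $\vartheta$ and vanishes near $x_1=x_2=0$.

Regard $\int2b\,uv$ as a bilinear form $\mathcal T(\phi,\psi)$ in the boundary values on $\partial B_{1/4}$. It is the difference of the Dirichlet-to-Neumann forms of $b$ and $-b$ on that ball. Rotation by $\pi/K$ interchanges $b$ and $-b$, so it changes the sign of $\mathcal T$.

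On the angular modes $e^{ij\vartheta}$ and $e^{ij'\vartheta}$, the form therefore vanishes unless $j+j'\equiv K\pmod{2K}$. In particular it vanishes when $\phi$ and $\psi$ both have degree less than $K/2$.

As in (P1), $|\mathcal T(\phi,\psi)|$ is at most $C$ times the product of the suprema on $B_{1/8}$ of the two harmonic extensions. For the part of $\phi$ of degree at least $K/2$, that supremum is at most $Ce^{-cK}\|\phi\|_{L^2}$. The same holds for $\psi$. ∎

For the rest of this subsection, fix a screen $p$, a number $E\ge2$, and a space $V$ of growth at most $E$ behind $p$. Put

$$
m=\lceil C_0E\rceil,\qquad M=\kappa m,\qquad q^0=p-b.
$$

The integer $\kappa\ge4$ and then $C_0$ will be chosen large, depending only on $d$ and $s$. The potential $b$ comes from Lemma 2, with $K$ chosen last.

**Lemma 3.** *If $C_0$ is large, then for $f\in V$, $u=u_{q^0}^f$ and $1/4\le|z|\le1/2$,*

$$
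\max_{|\alpha|\le m}|\partial^\alpha u(z)|\ge e^{-m}|u|_{5/8}.
$$

*Proof.* Normalize $|u|_{5/8}=1$. By (P1), (P2) and the growth bound, $\sup_{\partial B_{1/4}}|u|\ge ce^{-E}$.

The function $u$ is harmonic in $\{1/8<|x|<5/8\}$. By (P3), there is a radius $c_*=c_*(d)$ such that its Taylor remainder of order $m$ on $B(z,c_*)$ is at most $2^{-m}$.

The three-ball inequality along a chain of balls [23] gives

$$
\sup_{\partial B_{1/4}}|u|\le C\Big(\sup_{B(z,c_*)}|u|\Big)^{c},
$$

uniformly in $z$. Hence $\sup_{B(z,c_*)}|u|\ge e^{-CE}$. For large $C_0$ this exceeds twice the remainder, and the claim follows. ∎

By unique continuation, $f\mapsto|u_{q^0}^f|_{5/8}$ is a norm on $V$. Lemma 3 then shows that $n=\dim V\le(m+1)^d$. Choose an Auerbach basis $f_1,\dots,f_n$ for this norm. Each $f_j$ has norm one, and $\sum_jc_jf_j$ has norm at least $\max_j|c_j|$.

**The oscillating background.** For $k\ge1$ put

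$$
\ell_k=\frac1{64k^2},\qquad r_1=\frac14,\qquad r_{k+1}=r_k+8\ell_k<\frac12 .
$$

Let $\Sigma_k$ be the sphere of radius $r_k+4\ell_k$, and let $S_k$ be its open $2\ell_k$-neighbourhood. Let $\chi_k\in C_c^\infty(S_k)$ equal one on the $\ell_k$-neighbourhood of $\Sigma_k$, with $\|\chi_k\|_{C^s}\le C\ell_k^{-s}$. Set

$$
N_k=k+m,\qquad\lambda_k=N_k^{42},\qquad a_k=N_k^{-14M},\qquad\Theta_k=\lambda_k^{-1}\{1,\dots,M+1\}^d,
$$

$$
\beta_k(x)=a_k\chi_k(x)\sum_{\theta\in\Theta_k}|\eta_\theta|^2\cos(\eta_\theta\cdot x),\qquad\eta_\theta=\frac{2\theta}{|\theta|^2}.
$$

For large $m$ we have $M+1\le N_k^2$, $1/\ell_k\le N_k^3$ and $\|\beta_k\|_{C^s}\le N_k^Ca_k$. The true potential will be

$$
q^\dagger=p+b+\sum_k\beta_k .
$$

Let $\sigma=s+d$. Give $H_0^\sigma(S_k)$ the norm of $H^\sigma(\mathbb R^d)$, and call its dual $H^{-\sigma}(S_k)$. A *stage-$k$ potential* is a potential of the form

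$$
q=p-b+\sum_{k'}\beta_{k'}+\sum_{k'<k}\delta_{k'},\qquad\delta_{k'}\in H_0^\sigma(S_{k'})\text{ real},\quad\|\delta_{k'}\|_{C^s}\le a_{k'}.
$$

For large $m$, these potentials and $q^\dagger$ lie in $\mathcal Q^s$.

Put $\|g\|_k=|u_{q^\dagger}^g|_{r_k}$. The difference $q-q^\dagger$ is supported in $\overline B_{r_k}$. So by (P1), the norms $\|g\|_k$ and $\|g\|_{k+1}$ change by a factor of at most $3/2$ if $q^\dagger$ is replaced by $q$.

A sum of products $\sum_ju_jv_j$ vanishes whenever the $v_j$ are an antisymmetric combination of the $u_j$. The next lemma says that in this background there is essentially no other way for it to vanish.

**Lemma 4.** *Let $q$ be a stage-$k$ potential. Put $u_j=u_q^{f_j}$ and $v_j=u_q^{g_j}$, where $\sum_j\|g_j\|_{k+1}\le1$. Suppose that*

$$
\Big\|\sum_ju_jv_j\Big\|_{H^{-\sigma}(S_k)}\le a_k^2 .
$$

*Then there is a real antisymmetric matrix $A$ with $\sum_j\|g_j-\sum_iA_{ij}f_i\|_k\le1/4$.*

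*Proof.* We drop the index $k$ from $N,\lambda,a,\ell,\beta,\Theta,\Sigma$. Write $X\lesssim Y$ for $|X|\le N^{Cm}Y$, where $C$ does not depend on $\kappa$ or $C_0$. By (P1), all $u_j$ and $v_j$ are bounded by $3/2$ on $B_{r_{k+1}}$.

*Step 1: harmonic approximants.* Put

$$
\tilde u_j=u_j+G_{q^0}(\beta u_j),\qquad\tilde v_j=v_j+G_{q^0}(\beta v_j).
$$

These functions are harmonic in $\{r_k<|x|<r_{k+1}\}$, and they differ from $u_j,v_j$ by $\lesssim a$.

Let $p_{k'}$ be the restriction of $q$ to $S_{k'}$, so that $\|p_{k'}\|_\infty\le N_{k'}^{-13M}$. By (2),

$$
\tilde u_j=u_{q^0}^{f_j}-\sum_{k'\ne k}G_{q^0}(p_{k'}u_j).
$$

The term with index $k'$ is harmonic within distance $2\ell_{k'}$ of $\Sigma$. By (P3), the derivatives of the sum up to order $m$ are bounded on $\Sigma$ by

$$
C\sum_{k'}N_{k'}^{6m-13M}\le m^{-m}.
$$

Let $U(z)$ be the matrix with entries $\partial^\alpha\tilde u_j(z)$, with rows indexed by $|\alpha|\le m$ and columns by $j$. By Lemma 3, its least singular value on $\Sigma$ is at least $e^{-m}/(2\sqrt n)$. Hence

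$$
U^+=(U^\top U)^{-1}U^\top\lesssim1\qquad\text{on }\Sigma. \tag{6}
$$

*Step 2: expansion of the products.* Fix $z\in\Sigma$ and work in $B(z,\ell)$, where $\chi_k=1$. For harmonic $h$,

$$
\Delta(e^{i\eta_\theta\cdot x}h)=-|\eta_\theta|^2e^{i\eta_\theta\cdot x}(1-i\theta\cdot\nabla)h .
$$

Put $R_\theta=\sum_{l=0}^M(i\theta\cdot\nabla)^l$. Let $u$ be any of the $u_j$ or $v_j$, and let $\tilde u$ be its approximant. By (P3), $|(\theta\cdot\nabla)^l\tilde u|\le CN^{-33l}$ for $l\le M+1$. So $R_\theta\tilde u$ is harmonic and bounded by $C$. The function

$$
w=-a\sum_{\theta\in\Theta}\operatorname{Re}\big(e^{i\eta_\theta\cdot x}R_\theta\tilde u\big)
$$

therefore satisfies $w\lesssim a$ and $\Delta w-\beta\tilde u\lesssim a^2$. It follows that $\Delta(u-w)\lesssim a^2$.

Solving a Dirichlet problem in $B(z,\ell)$ gives $u=h+w+e$, where $h$ is harmonic, $h-\tilde u\lesssim a$ and $e\lesssim a^2$. Define

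$$
\mathcal K(x,y)=\sum_j\big[\tilde u_j(x)\tilde v_j(y)+\tilde v_j(x)\tilde u_j(y)\big],\qquad F_\theta(x)=(R_\theta\mathcal K)(x,x),
$$

where $R_\theta$ acts on the first variable. Multiplying the expansions gives

$$
\sum_ju_jv_j-F_0+a\sum_{\theta\in\Theta}\operatorname{Re}\big(e^{i\eta_\theta\cdot x}F_\theta\big)\lesssim a^2. \tag{7}
$$

Here $F_0$ is the sum of the products of the harmonic parts $h$. Like each $F_\theta$, it is a sum of at most $2n$ products of bounded harmonic functions on $B(z,\ell)$.

*Step 3: separation of frequencies.* We have

$$
|\eta_\theta-\eta_{\theta'}|=\frac{2|\theta-\theta'|}{|\theta||\theta'|},
$$

and all $\eta_\theta$ have positive coordinates. So the frequencies $0$ and $\pm\eta_\theta$ are at mutual distance at least $2N^{37}$. They have length at most $2\lambda$.

Take a cutoff $\psi$ supported in $B(z,\ell/2)$ and equal to one near $z$, with $|\partial^\alpha\psi|\le N^{8|\alpha|}$ for $|\alpha|\le M$. A rescaled Gevrey bump of order two will do. Let $F$ be any of $F_0,F_\theta,\overline{F_\theta}$. By (P3) and integration by parts,

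$$
\widehat{\psi F}(\xi)\lesssim(N^9/|\xi|)^M. \tag{8}
$$

The right side is at most $a^2$ when $|\xi|\ge N^{37}$.

For $|\xi|\le N^{37}$, test (7) against $\psi e^{-i(\eta_\theta+\xi)\cdot x}$. The first term contributes $\lesssim a^2$ by hypothesis. Every frequency other than $\eta_\theta$ contributes $\lesssim a^2$ by (8). Thus $\widehat{\psi F_\theta}(\xi)\lesssim a$ for these $\xi$.

Fourier inversion, with (8) for the remaining $\xi$, yields

$$
\partial^\alpha F_\theta(z)\lesssim a\qquad(|\alpha|\le m+1,\ \theta\in\Theta). \tag{9}
$$

The left side of (9) is a polynomial in $\theta$ of degree at most $M$. Its coefficient of $\theta^\gamma$ is

$$
i^{|\gamma|}\,\frac{|\gamma|!}{\gamma!}\ \partial^\alpha\big[(\partial_x^\gamma\mathcal K)(x,x)\big]_{x=z}.
$$

By Lagrange interpolation, each coefficient of a polynomial of degree $M$ in one variable is at most $8^M$ times its maximum on $\{1,\dots,M+1\}$. Apply this in each coordinate of $\lambda\theta$. The coefficients with $|\gamma|\le2m+2$ are then $\lesssim8^{dM}a\le N^{-13M}$.

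The derivative along the diagonal is $\partial_x+\partial_y$. We conclude that

$$
\partial_x^\gamma\partial_y^\alpha\mathcal K(z,z)\lesssim\varepsilon:=N^{-13M}\qquad(|\alpha|,|\gamma|\le m+1,\ z\in\Sigma). \tag{10}
$$

*Step 4: the antisymmetric matrix.* Let $W$ be the analogue of $U$ for the $\tilde v_j$. Let $U'$ and $W'$ be the corresponding matrices with rows $|\alpha|\le m+1$. All four are $\lesssim1$ by (P3). Estimate (10) gives

$$
U'W^\top+W'U^\top\lesssim\varepsilon .
$$

Put $Z=U^+W$. Multiplying on the right by $(U^+)^\top$ and using (6) gives $U'Z^\top+W'\lesssim\varepsilon$. Keep the rows $|\alpha|\le m$ and multiply on the left by $U^+$. This gives $Z+Z^\top\lesssim\varepsilon$, and so $W'-U'Z\lesssim\varepsilon$.

For a coordinate derivative $\partial$, the matrices $\partial U$ and $\partial W$ consist of corresponding rows of $U'$ and $W'$. Thus $W-UZ\lesssim\varepsilon$ and $\partial W-(\partial U)Z\lesssim\varepsilon$. Since $U^+U=I$ and $\partial U^+\lesssim1$,

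$$
\partial Z=(\partial U^+)(W-UZ)+U^+\big(\partial W-(\partial U)Z\big)\lesssim\varepsilon .
$$

Let $A$ be the antisymmetric part of $Z$ at one point of $\Sigma$. The sphere is connected, so $Z-A\lesssim\varepsilon$ on all of $\Sigma$. Also $A\lesssim1$.

The row $\alpha=0$ of $W-UZ$, together with Step 1, gives $v_j-\sum_iA_{ij}u_i\lesssim\varepsilon$ on $\Sigma$. By (P2) and (P1),

$$
\sum_j\Big\|g_j-\sum_iA_{ij}f_i\Big\|_k\le N^{Cm-13\kappa m}.
$$

A large $\kappa$ makes this at most $1/4$. ∎

**Proposition 1.** *For every screen $p$ and every $E\ge2$ there is $q^\dagger\in\mathcal Q^s$ with the following property. For every space $V$ of growth at most $E$ behind $p$, there is $q\in\mathcal Q^s$ such that*

$$
\Lambda_qf=\Lambda_{q^\dagger}f\quad\text{for all }f\in V,\qquad\|q-q^\dagger\|_{L^2}\ge c\,(E\log E)^{-s}.
$$

*Proof.* Use the potential $q^\dagger$ defined above, which does not depend on $V$. We construct stage-$k$ potentials $q^{(k)}$ such that the symmetric forms

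$$
T_k(f,g)=\langle(\Lambda_{q^\dagger}-\Lambda_{q^{(k)}})f,g\rangle
$$

satisfy

$$
|T_k(f_j,g)|\le\epsilon_k\|g\|_k\quad\text{for all }j\text{ and }g,\qquad\epsilon_k=2^{1-k}\epsilon_1. \tag{11}
$$

For $k=1$, we have $q^\dagger-q^{(1)}=2b$. So (2) and Lemma 2 give (11) with $\epsilon_1=Ce^{-cK}$. Moreover,

$$
\sup_k2^{-k}(k+m)^{70M}\le2^m(70M)^{70M}.
$$

We can therefore choose $K\le Cm\log m$ such that $\epsilon_k\le a_k^5$ for all $k$.

Assume (11) at stage $k$. Let $u_j$ and $v_j$ be the states of $f_j$ and $g_j$ for $q^{(k)}$. We claim that for all $g_1,\dots,g_n$,

$$
\Big|\sum_jT_k(f_j,g_j)\Big|\le\frac{\epsilon_k}{a_k^2}\Big\|\sum_ju_jv_j\Big\|_{H^{-\sigma}(S_k)}+\frac{\epsilon_k}4\sum_j\|g_j\|_{k+1}. \tag{12}
$$

By homogeneity, assume $\sum_j\|g_j\|_{k+1}=1$. If the $H^{-\sigma}$ norm exceeds $a_k^2$, then (12) follows from (11).

Otherwise Lemma 4 supplies an antisymmetric $A$. Symmetry of $T_k$ gives $\sum_{i,j}A_{ij}T_k(f_j,f_i)=0$. So we may replace $g_j$ by $g_j-\sum_iA_{ij}f_i$ on the left of (12), and (11) bounds the result by $\epsilon_k/4$. This proves the claim.

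By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, one bounded by each. Apply this to (12). Since $H_0^\sigma(S_k)$ is reflexive, there is a real $\delta_k\in H_0^\sigma(S_k)$ with $\|\delta_k\|_{H^\sigma}\le\epsilon_k/a_k^2$ and

$$
\Big|T_k(f_j,g)-\int\delta_k\,u_j\,u_{q^{(k)}}^g\Big|\le\frac{\epsilon_k}4\|g\|_{k+1}\qquad\text{for all }j\text{ and }g .
$$

Sobolev embedding gives $\|\delta_k\|_{C^s}\le Ca_k^3\le a_k$. Thus $q^{(k+1)}=q^{(k)}+\delta_k$ is a stage-$(k+1)$ potential.

By (2) and (P1), the last integral differs from $\langle(\Lambda_{q^{(k+1)}}-\Lambda_{q^{(k)}})f_j,g\rangle$ by at most

$$
C\|\delta_k\|_\infty^2\|g\|_{k+1}\le Ca_k\epsilon_k\|g\|_{k+1}\le\frac{\epsilon_k}4\|g\|_{k+1}.
$$

This proves (11) at stage $k+1$.

The potentials $q^{(k)}$ converge in $C^s$ to some $q\in\mathcal Q^s$. By (11), $\Lambda_qf_j=\Lambda_{q^\dagger}f_j$ for all $j$. On $B_{1/4}$ we have $q^\dagger-q=2b$, so $\|q-q^\dagger\|_{L^2}\ge cK^{-s}$ with $K\le CE\log E$. ∎

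### 3.3 Limits on the validity of the randomized solution

We can now prove the main result.

**Theorem 1.** *Let $d\ge2$, $s\ge1$ and $n\ge2$ be integers. For any sources $f_1,\dots,f_n$ there are $q_1,q_2\in\mathcal Q^s$ such that*

$$
\Lambda_{q_1}f_j=\Lambda_{q_2}f_j\quad(1\le j\le n),\qquad\|q_1-q_2\|_{L^2}\ge c\,n^{-s/(d-1)}(\log n)^{-2s}.
$$

*Proof.* Enlarge the span of the sources to a space of dimension $\max(n,n_0)$. Lemma 1 gives a screen behind which it has growth at most $E=Cn^{1/(d-1)}\log n$. Apply Proposition 1. ∎

The two potentials produce identical data. The bound therefore applies to every reconstruction method, whatever optimizer or regularization it uses. It also transfers to the heat conduction equation, the model problem of [1].

**Corollary 1.** *Let $d,s,n$ be as in Theorem 1. For any $n$ prescribed boundary temperatures, there are log-conductivities $\mu_1,\mu_2$ with $\|\mu_i\|_{H^{s+2}(\Omega)}\le C$ for which the solutions of $\nabla\cdot(e^{\mu_i}\nabla w)=0$ have the same boundary fluxes, while*

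$$
\|\mu_1-\mu_2\|_{L^2}\ge c\,\big(n^{1/(d-1)}\log^2n\big)^{-(s+2)}.
$$

*Proof.* Apply Theorem 1 to the given temperatures together with the constant $1$. Put $\phi_i=u_{q_i}^1$ and $e^{\mu_i}=\phi_i^2$. Then $|\phi_i-1|\le1/3$, and elliptic regularity bounds $\phi_i$ and $\mu_i$ in $H^{s+2}$.

The temperature with boundary values $f$ is $w=u_{q_i}^f/\phi_i$. Its flux is $\Lambda_{q_i}f-f\Lambda_{q_i}1$, which does not depend on $i$ for the given $f$. Finally, $q_i=\Delta\phi_i/\phi_i$, so interpolation gives

$$
\|q_1-q_2\|_{L^2}\le C\|\phi_1-\phi_2\|_{H^2}\le C\|\phi_1-\phi_2\|_{L^2}^{s/(s+2)}\le C\|\mu_1-\mu_2\|_{L^2}^{s/(s+2)}.\qquad∎
$$

### 3.4 Other theoretical results

Fix $\nu>d/2$. A *Gaussian source* has independent $\mathcal N(0,(1+l)^{-2\nu})$ coefficients in an orthonormal basis of spherical harmonics, where $l$ is the degree. In the next theorem the constants may also depend on $\nu$.

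**Theorem 2.** *Let $d\ge3$, let $s>d/2$ be an integer, and take $n\ge2$ independent Gaussian sources. With probability at least $1-Ce^{-cn}$, both of the following hold.*

*(i) For all $q,q^\dagger\in\mathcal Q^s$,*

$$
\|q-q^\dagger\|_{L^2}\le C\Big(n^{-s/(d-1)}+\big[\log(2+1/J_n(q))\big]^{-s}\Big).
$$

*(ii) For a certain deterministic $q^\dagger\in\mathcal Q^s$, which depends on $n$, the misfit $J_n$ has a zero $q\in\mathcal Q^s$ with*

$$
\|q-q^\dagger\|_{L^2}\ge c\,n^{-s/(d-1)}(\log n)^{-s}.
$$

*Proof.* We may assume that $n$ is large. Let $F:\mathbb R^n\to L^2(\partial\Omega)$ have the sources as its columns. Take the largest $L_0$ with $\dim\mathcal H_{L_0}\le n/4$ and the least $L_1$ with $\dim\mathcal H_{L_1}\ge4n$. Both are comparable to $n^{1/(d-1)}$.

The least singular value of a standard Gaussian $n_1\times n_2$ matrix is at least $|\sqrt{n_1}-\sqrt{n_2}|-t$ with probability at least $1-e^{-t^2/2}$ [25]. Together with Gaussian concentration, this gives the following with the stated probability:

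- $\|F\|\le C\sqrt n$;
- for each $L\le L_0$, the map $\Pi_LF:\mathbb R^n\to\mathcal H_L$ has a right inverse of norm at most $C(1+L)^\nu/\sqrt n$;
- $\|\Pi_{L_1}Fx\|\ge c\sqrt n\,L_1^{-\nu}|x|$ for all $x\in\mathbb R^n$.

For $f=Fx$, the first and third bounds give

$$
|u_0^f|_{5/8}\le C\sqrt n\,|x|,\qquad|u_0^f|_{1/8}\ge c\,8^{-L_1}L_1^{-\nu}\sqrt n\,|x|.
$$

So the span of the sources has growth at most $CL_1$ behind $p=0$. Proposition 1 proves (ii).

For (i), put $T=\Lambda_q-\Lambda_{q^\dagger}$, acting on $L^2(\partial\Omega)$. By (2) and (P1), $\|T(I-\Pi_L)\|\le Ce^{-cL}$. Write $T\Pi_LF=TF-T(I-\Pi_L)F$ and apply the right inverse. This gives

$$
\|T\|\le C(1+L)^\nu\big(\sqrt{J_n(q)}+e^{-cL}\big).
$$

With $L=\min\{L_0,\lfloor\log(2+1/J_n(q))\rfloor\}$, we obtain $\|T\|\le Ce^{-cL}$.

Put $Q=q-q^\dagger$. For $\zeta\in\mathbb C^d$ with $\zeta\cdot\zeta=0$ and $|\zeta|\ge C$, each potential has a solution $e^{\zeta\cdot x}(1+\psi)$ with $\|\psi\|_{H^s(\Omega)}\le C/|\zeta|$ [5]. For $|\xi|\le\tau$ and $\tau\ge C$, choose two such vectors, of length comparable to $\tau$ and with sum $-i\xi$. Since $H^s$ is an algebra, (2) and Cauchy–Schwarz give

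$$
|\widehat Q(\xi)|^2\le e^{C\tau}\|T\|^2+\frac C{\tau^2}\int\frac{|\widehat Q(\xi')|^2}{(1+|\xi-\xi'|)^{2s}}\,d\xi'.
$$

Integrate over $|\xi|\le\tau$, and use $\|Q\|_{H^s}\le C$ for the remaining frequencies. Since $2s>d$,

$$
\|Q\|_{L^2}^2\le e^{C\tau}\|T\|^2+C\tau^{-2}\|Q\|_{L^2}^2+C\tau^{-2s}.
$$

Take $\tau$ to be a small multiple of $L$. For large $L$ this gives $\|Q\|_{L^2}\le CL^{-s}$. For bounded $L$, claim (i) is trivial. ∎

Theorem 1 and Theorem 2(i) prove (1). We now compare with the linearization at $q=0$. By (2), its data are the integrals $\int q\,u_0^{f_j}u_0^g$ for all $g$.

**Proposition 2.** *For $0\le j<n$, let $f_j$ be any nonzero spherical harmonic of degree $j$. If $q_1,q_2\in\mathcal Q^s$ have the same linearized data, then $\|q_1-q_2\|_{L^2}\le Cn^{-s}$.*

*Proof.* Let $h_j=u_0^{f_j}$, a homogeneous harmonic polynomial of degree $j$. For harmonic $h$,

$$
\Delta^j(h_jh)=2^jj!\,h_j(\partial)h .
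$$

The operator $h_j(\partial)$ maps the harmonic polynomials onto themselves. Indeed, degree by degree its transpose is multiplication by $h_j$ in $\mathbb R[x]/(|x|^2)$. This is injective because $|x|^2$ is irreducible and does not divide $h_j$.

By induction on $n$, every polynomial $P$ with $\Delta^nP=0$ is a sum $\sum_{j<n}h_jh^{(j)}$ with harmonic polynomials $h^{(j)}$. So $Q=q_1-q_2$ is orthogonal to all polynomials of degree less than $2n$. Jackson's approximation theorem gives

$$
\|Q\|_{L^2}=\inf_{\deg P<2n}\|Q-P\|_{L^2(\Omega)}\le Cn^{-s}.\qquad∎
$$

### 3.5 Data-scalability and cost

Let $d\ge3$ and $s>d/2$. One evaluation of $J_n$ and its gradient by the adjoint method takes $2n$ PDE solves. By (1), the number of sources needed to guarantee a small error $\epsilon$ on $\mathcal Q^s$ lies between

$$
c\,\epsilon^{-(d-1)/s}\,|\log\epsilon|^{-2(d-1)}\qquad\text{and}\qquad C\,\epsilon^{-(d-1)/s}.
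$$

The lowest spherical harmonics also attain the upper bound, since for them $T\Pi_L=0$ in the proof of Theorem 2. Randomizing or optimizing the sources can therefore save at most a logarithmic factor in the worst case. For the linearized problem, $C\epsilon^{-1/s}$ sources suffice.

Noise explains why a modest $n$ can still be enough. Suppose that the responses have root mean square error $\delta$. A minimizer of the noisy misfit over $\mathcal Q^s$ then has $J_n\le2\delta^2$. By Theorem 2(i), about $|\log\delta|^{d-1}$ Gaussian sources give the error $C|\log\delta|^{-s}$.

The pair $\pm b$ of Lemma 2 shows that this order cannot be improved even if the whole operator $\Lambda_q$ is known to accuracy $\delta$. By Theorem 1, the number of sources is also optimal, up to a power of $\log|\log\delta|$.

## 4. Conclusions and future work

For the Calderón problem on a ball in dimension $d\ge3$, with integer smoothness $s>d/2$, the best worst-case error from $n$ sources fixed in advance is $n^{-s/(d-1)}$ up to logarithms. Gaussian source encoding attains it. The faster rate suggested by counting unknowns holds for the linearized problem and fails for the nonlinear one.

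Several questions remain open.

- The two bounds in (1) differ by the factor $(\log n)^{2s}$.
- Adaptively chosen sources are covered by Proposition 1 only when their span obeys a prescribed growth bound. General adaptive strategies are not treated.
- The lower bounds are worst-case statements, and the potentials depend on $n$. The rate for a typical draw from a prior is not determined.
- The analysis concerns the encoding of sources. Projections that also mix the receivers, such as those of [1], are not covered.

## References

[1] E. B. Le, A. Myers, T. Bui-Thanh and Q. P. Nguyen, A data-scalable randomized misfit approach for solving large-scale PDE-constrained inverse problems, arXiv:1603.01562.

[2] J. R. Krebs et al., Fast full-wavefield seismic inversion using encoded sources, *Geophysics* 74 (2009).

[3] E. Haber, M. Chung and F. Herrmann, An effective method for parameter estimation with PDE constraints with multiple right-hand sides, *SIAM J. Optim.* 22 (2012).

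[4] K. Chen, Q. Li, K. Newton and S. J. Wright, Structured random sketching for PDE inverse problems, arXiv:1909.11290.

[5] J. Sylvester and G. Uhlmann, A global uniqueness theorem for an inverse boundary value problem, *Ann. of Math.* 125 (1987).

[6] G. Alessandrini, Stable determination of conductivity by boundary measurements, *Appl. Anal.* 27 (1988).

[7] R. G. Novikov, New global stability estimates for the Gel'fand–Calderón inverse problem, *Inverse Problems* 27 (2011).

[8] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001).

[9] G. S. Alberti and M. Santacesaria, Calderón's inverse problem with a finite number of measurements, arXiv:1803.04224.

[10] B. Harrach, Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes, arXiv:1808.04737.

[11] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.

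[12] *Inverse problems with a single random measurement*, arXiv:2612.13517.

[13] *Identifying piecewise polynomial conductivities with a single boundary measurement*, arXiv:2612.09272.

[14] *Improved sample complexity for the Calderón problem with finite measurements*, arXiv:2612.22476.

[15] L. Chesnel, N. Hyvönen and S. Staboulis, Construction of indistinguishable conductivity perturbations for the point electrode model in electrical impedance tomography, *SIAM J. Appl. Math.* 75 (2015).

[16] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954).

[17] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[18] G. Alessandrini and L. Rondi, Optimal stability for the inverse problem of multiple cavities, *J. Differential Equations* 176 (2001).

[19] M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* 17 (1996).

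[20] N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).

[21] V. Isakov, S. Nagayasu, G. Uhlmann and J.-N. Wang, Increasing stability of the inverse boundary value problem for the Schrödinger equation, *Contemp. Math.* 615 (2014).

[22] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[23] G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, The stability for the Cauchy problem for elliptic equations, *Inverse Problems* 25 (2009).

[24] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[25] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.
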